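# Approximate Max-Min Fairness Is Local in Slotted Aloha Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a node in a slotted Aloha network must look in order to choose nearly optimal attempt probabilities. For networks of maximum degree $\Delta$ and $0<\varepsilon\le 1/10$, we show that a demand that is feasible in every ball of radius

$$r=\pi\sqrt{2/\varepsilon}+\log^*(\Delta/\varepsilon)+O(1)$$

becomes feasible in the whole network when multiplied by $e^{-\varepsilon}$. The attempt probabilities are found in $r$ rounds, with one real number announced per node and round. When $\Delta\ge\varepsilon^{-2}$, the radius and the deterministic round count are both optimal up to an additive constant.

With unrestricted messages and local computation, $2r$ rounds give every multi-hop session $e^{-\varepsilon}$ times the global max-min rate. In the same model, a second algorithm meets the optimality condition for end-to-end lexicographic max-min fairness up to a factor $e^{\varepsilon}$. Its round count depends on $\varepsilon$, $\Delta$, the route length and the number of sessions per node, but not on the network size. On each fixed network its output tends to the lexicographic optimum as $\varepsilon\to0$. We prove that no size-independent algorithm can approximate that optimum uniformly over networks.

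## 1 Introduction

Random access is attractive because it needs little coordination, so it matters how much coordination fairness brings back. For proportional fairness among links the answer is almost none: the optimal Aloha attempt probabilities depend on two-hop information [4]. Max-min fairness appears to be at the other extreme. Wang, Kar and Pang [1] showed that all links in a strongly connected part of the network have the same lexicographic max-min fair rate. A single congested spot therefore fixes the rates of links arbitrarily far away.

The algorithms of [1, 2] solve network-wide convex programs by iterative methods, with no bound on the number of iterations, and [1] leaves end-to-end sessions as an open question. Later work carried the convex approach to fading channels [5] and to flows in 802.11 meshes [6]. We know of no earlier algorithm for this model that approaches the max-min rate in a time independent of the network size.

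Related problems suggest that none should exist. Max-min linear programs of bounded degree have, in general, no local approximation scheme [9]. In a scheduled network whose conflict graph has large girth, every ball supports rate $1/2$ per link, while the whole network may support only $O(\log\Delta/\Delta)$ [17].

We show that Aloha behaves differently.

- Its throughput region is determined, up to a factor $e^{\varepsilon}$, by balls of radius $\pi\sqrt{2/\varepsilon}+\log^*(\Delta/\varepsilon)+O(1)$. That many rounds suffice to serve any feasible demand within this factor (Theorem 1). For $\Delta\ge\varepsilon^{-2}$, no deterministic algorithm saves more than a constant number of rounds. For all $\Delta\ge2$ the order of growth is optimal (Theorem 4).
- Twice as many rounds attain the end-to-end max-min rate within the same factor (Theorem 2). In strongly connected networks, every session then gets $e^{-\varepsilon}$ times its lexicographic max-min fair rate.
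- In arbitrary networks, the condition that characterizes end-to-end lexicographic max-min fairness can be met up to $e^{\varepsilon}$ in a number of rounds independent of the network size, given bounds on degree, route length and sessions per node (Theorem 3). This bounds the error in the optimality condition. A comparable bound on the distance to the optimum is impossible (Theorem 5).

Theorems 2 and 3 count communication rounds only, and allow large messages and exact local optimization.

Several ingredients have earlier sources. The best-response iteration that we use is from [7, 8]. Floréen, Kaasinen, Kaski and Suomela [9] treat max-min linear programs by computing local upper bounds, taking minima over neighborhoods, running a monotone recursion and averaging its iterates uniformly. Section 4 follows that outline. Its new element is a choice of weights that loses exactly as much as the worst network forces. Section 5 builds on progressive filling [3], with discrete rate levels as used for wired networks in [12].

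When each node has one link, the Aloha constraints are the hypothesis of the asymmetric Lovász Local Lemma. For the related Shearer region, Harvey, Srivastava and Vondrák [10] found correlation decay on the scale $\varepsilon^{-1/2}$, assuming global feasibility with slack $\varepsilon$. A convergent hierarchy of finite-memory criteria is given in [11]. Our proofs use neither result.

Section 2 sets up the model, and Section 3 collects the basic tools. Sections 4 and 5 present the algorithms, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 System Model

We use the model of [1]. The hearing graph $G$ is finite and undirected, with maximum degree at most $\Delta$, where $\Delta\ge2$. A *link* is an ordered pair $\ell=(i,j)$ of adjacent nodes that carries traffic; we call it a link of $i$. Let $V$ be the set of nodes that have a link. The *interferers* of $\ell$ form the set $I_\ell$ of nodes in $V\setminus\{i\}$ that are equal or adjacent to $j$. Thus $|I_\ell|\le\Delta$.

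Link $\ell$ is attempted with probability $p_\ell$, and $P_i$ is the sum of $p_\ell$ over the links of $i$. Let $\mathcal P=\{p\ge0: P_i\le1\text{ for all }i\}$. The throughput of $\ell$ is

$$c_\ell(p)=p_\ell\,g_\ell(p),\qquad g_\ell(p)=\prod_{m\in I_\ell}(1-P_m). \tag{1}$$

The function $g_\ell$ is nonincreasing and log-concave on $\mathcal P$.

A vector $p\in\mathcal P$ *serves* a demand $d\ge0$ if $c_\ell(p)\ge d_\ell$ for all $\ell$, and then $d$ is *feasible*. A link has *slack* if its inequality is strict. The demand is *feasible on* $W\subseteq V$ if some $p\in\mathcal P$ satisfies the inequalities for the links of nodes in $W$. Nodes outside $W$ may be silent, so this property depends only on data in $W$.

Draw an arc $m\to i$ when $m$ interferes with a link of $i$. The network is *strongly connected* if this digraph on $V$ is. Let $H$ be the underlying undirected graph, and $B_r(i)$ the ball of radius $r$ about $i$ in $H$. Neighbors in $H$ are at most two radio hops apart, so $H$ has degree at most $\Delta^2$.

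### 2.2 Lexicographic Max-Min Fair Rates

Each *session* $s$ follows a fixed simple path of links, and each link carries at least one session. Session rates $x\ge0$ create the demand $(Ax)_\ell=\sum_{s\text{ uses }\ell}x_s$. We call $x$ feasible if $Ax$ is. The feasible rate vectors form a compact, downward closed set. The link-layer problem of [1] is the *single-hop* case, with one session for each link.

The *max-min rate* $t^*$ is the largest $t$ for which $t\mathbf 1$ is feasible. The *lexicographic max-min fair* vector $x^*$ is the feasible vector whose entries, sorted in nondecreasing order, are lexicographically largest. Its uniqueness follows from Lemma 4 and Theorem 3 below.

### 2.3 Distributed Algorithms

We use the synchronous model of [14] on $H$. Initially a node knows its unique identifier, its neighbors, its links and their interferers, its demands or sessions, and the parameters of the algorithm. In each round it exchanges messages with its neighbors. After $T$ rounds, the output of $i$ is therefore a function of the initial data in $B_T(i)$.

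Throughout, $0<\varepsilon\le1/10$. Logarithms are natural, and $\log^*M$ is the number of logarithms needed to bring $M$ down to at most $1$. Constants in $O(\cdot)$ are absolute.

## 3 Preliminaries

### 3.1 Best-Response Iteration

For a demand $d$, define

$$p^{(0)}=0,\qquad p^{(k+1)}_\ell=d_\ell\Big/\prod_{m\in I_\ell}\max\{0,\,1-P^{(k)}_m\}. \tag{2}$$

The quotient is $0$ if $d_\ell=0$, and $\infty$ if only the denominator vanishes.

**Lemma 1** (Proof in the appendix). *The iterates are nondecreasing in $k$ and in $d$. The $k$th iterates at node $i$ depend only on $B_k(i)$. If $d$ is feasible on $B_k(i)$, then $P_i^{(k)}\le1$.*

### 3.2 A Scalar Recursion

As an illustration, suppose that each node has one link, each link has $D$ interferers, and every demand is $e^{\eta-1}/D$. For large $D$, this exceeds the max-min rate by a factor of about $e^{\eta}$, and $Dp_\ell^{(k)}$ approximately follows

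$$a_0=0,\qquad a_{k+1}=\exp(\eta-1+a_k). \tag{3}$$

For $\eta>0$ this sequence increases slowly past $1$ and then grows like a tower of exponentials. It will turn out to control every network. Define its *escape time* by $T(\eta,M)=\min\{k:a_k\ge M\}$.

**Lemma 2** (Proof in the appendix). *For $0<\eta\le1/2$ and $M\ge3$,*

$$T(\eta,M)=\pi\sqrt{2/\eta}+\log^*M+O(1).$$

The order $\eta^{-1/2}$ is classical for passage near a tangency [15]. We need the bounded error term.

### 3.3 Blocked Sessions and Approximate Fairness

The next lemma restates the exchange argument behind Lemma 1 of [1].

**Lemma 3** (Proof in the appendix). *Let $p$ serve $d>0$, and let $Z$ be the set of nodes reachable along arcs from nodes that have a link with slack, those nodes included. Then some vector serves $d$ with slack on all links of nodes in $Z$.*

A feasible rate vector $y$ *blocks* session $s$ if every increase of $y_s$ alone makes it infeasible. Write $x\wedge t$ for the vector with entries $\min\{x_u,t\}$.

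**Definition.** A feasible $x$ is *$\varepsilon$-fair* if for every session $s$ there is a feasible $y$ that blocks $s$ and satisfies

$$x\wedge x_s\ \le\ y\ \le\ e^{\varepsilon}\,(x\wedge x_s). \tag{4}$$

Here we also allow $\varepsilon=0$. In that case, (4) says that $s$ cannot gain even if every richer session is cut down to the rate of $s$. This is the analogue of the bottleneck condition for wired networks [3]. For $\varepsilon>0$, the same must hold after the rates are perturbed by a factor of at most $e^\varepsilon$. The perturbation may depend on $s$.

**Lemma 4** (Proof in the appendix).

*(a) An $\varepsilon$-fair vector has all entries at least $e^{-\varepsilon}t^*$.*

*(b) A $0$-fair vector is the unique lexicographic max-min fair vector.*

*(c) On a fixed network, if $x^\nu$ is $\varepsilon_\nu$-fair and $\varepsilon_\nu\to0$, then $x^\nu$ converges to a $0$-fair vector.*

Part (c) uses the form of (1). On general compact convex sets, approximate progressive filling need not approach the lexicographic optimum [13].

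## 4 Algorithm Based on Averaging the Best Responses

### 4.1 The Weights

Put

$$\eta=\varepsilon-\varepsilon^2,\qquad \kappa=\frac{\varepsilon^2}{2(\Delta+1)},\qquad r=r(\varepsilon,\Delta)=T(\eta,1/\kappa).$$

Since $\eta^{-1/2}=\varepsilon^{-1/2}+O(1)$, Lemma 2 gives

$$r(\varepsilon,\Delta)=\pi\sqrt{2/\varepsilon}+\log^*(\Delta/\varepsilon)+O(1). \tag{5}$$

Let $w_0,\dots,w_{r-1}$ have sum $1$, with $w_k$ proportional to $1/(a_1\cdots a_k)$. These weights depend only on $\varepsilon$ and $\Delta$. For vectors $p^{(0)},\dots,p^{(r)}$, set

$$\bar p=(1-\kappa)\sum_{k=0}^{r-1}w_k\,p^{(k)}+\kappa\,p^{(r)}. \tag{6}$$

**Lemma 5** (Proof in the appendix). *Let $p^{(0)},\dots,p^{(r)}$ be any vectors in $\mathcal P$ such that $p_\ell^{(k+1)}g_\ell(p^{(k)})\ge d_\ell$ for all $\ell$ and $0\le k<r$. Then $\bar p$ serves $e^{-\varepsilon}d$.*

The sequence need not be close to a fixed point, and $d$ need not be feasible. It is enough that the sequence stays in $\mathcal P$ for $r$ steps. The proof treats each link separately, which is why the size of the network does not enter.

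### 4.2 Solution Approach

Given its demands, each node $i$ does the following.

1. Run $r$ steps of (2), announcing $P_i^{(k)}$ at each step.
2. If $P_i^{(r)}>1$, reject the demand.
3. Otherwise use the attempt probabilities (6).

**Theorem 1** (Proof in the appendix). *If node $i$ rejects, then $d$ is infeasible on $B_r(i)$. If no node rejects, then the output serves $e^{-\varepsilon}d$. In particular, if $d$ is feasible on every ball of radius $r(\varepsilon,\Delta)$, then $e^{-\varepsilon}d$ is feasible.*

### 4.3 Max-Min Fair Rate Allocation

For max-min fairness we would like to serve the demand $t^*A\mathbf 1$. A node cannot learn $t^*$ locally, but local upper bounds can take its place. Let $f^{(k)}(\theta)$ be the $k$th iterate of (2) for the demand $\theta A\mathbf 1$.

1. Let $\theta_i$ be the largest $\theta$ for which $\theta A\mathbf 1$ is feasible on $B_r(i)$.
2. For $0\le k\le r$, let $\theta_{i,k}=\min\{\theta_j:j\in B_{r-k}(i)\}$.
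3. For each link $\ell$ of $i$, put $p^{(k)}_\ell=f^{(k)}_\ell(\theta_{i,k})$ and output (6).

**Theorem 2** (Proof in the appendix). *This procedure takes at most $2r(\varepsilon,\Delta)$ rounds, and its output serves $e^{-\varepsilon}t^*A\mathbf 1$. Equal sharing on each link thus gives every session a rate of at least $e^{-\varepsilon}t^*$.*

**Corollary 1** (Proof in the appendix). *In a strongly connected network, every session $s$ receives at least $e^{-\varepsilon}x^*_s$.*

This does not conflict with the long-range dependence found in [1]. Links far from a congested spot may receive much more than $t^*$. The theorem says that their combined excess costs the congested spot a factor of at most $e^{\varepsilon}$.

## 5 Algorithm Based on Identifying Blocked Sessions Locally

### 5.1 Extending a Local Solution

To go beyond the minimum rate, we raise rates in steps and freeze sessions that are nearly blocked. The difficulty is to freeze only those. A node must certify that one rate vector is feasible in the whole network, and that raising a single session makes it infeasible. One session may have a very small effect, so this requires more precision than Theorem 1 provides at a moderate radius. When the rest of the network has slack, however, the error decays exponentially.

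**Lemma 6** (Proof in the appendix). *Let $\Lambda\ge1$ and $0<\sigma\le1$, and let $d_\ell\ge e^{-\Lambda}$ for all $\ell$. Let $X\subseteq V$, and let $W$ consist of the nodes within distance $R$ of $X$. Suppose that $d$ is feasible on $W$, and that some $p^\circ\in\mathcal P$ satisfies*

- *$c_\ell(p^\circ)\ge e^{-1}d_\ell$ for the links of nodes in $X$, and*
- *$c_\ell(p^\circ)\ge e^{\sigma}d_\ell$ for all other links.*

*Then $e^{-\beta}d$ is feasible, where $\beta=2\,(1+\sigma/(3\Lambda))^{-R}$.*

### 5.2 Solution Approach

Suppose that routes have at most $h$ links and that each node transmits for at most $C$ sessions. Put

$$t_0=\frac1{eC(\Delta+1)},\quad \Lambda=1+\log\frac1{t_0},\quad \delta=\frac\varepsilon3,\quad J=\Big\lceil\frac\Lambda\delta\Big\rceil,\quad \sigma=\frac{\delta}{3J}.$$

Let $\rho=r(\sigma,\Delta)$ and $N=C\Delta^{2\rho+1}$. At most $N$ sessions have a transmitter in any one ball of radius $\rho$. Let $R$ be the least integer with $2(1+\sigma/(3\Lambda))^{-R}\le\sigma/N$. For a rate vector $y>0$, define

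$$\Gamma_i(y)=\max\{\gamma:\ e^{\gamma}Ay\text{ is feasible on }B_{\rho+h+R}(i)\}.$$

This is the convex max-min program of [1, 2], with weights, restricted to a ball.

1. Set $z=t_0\mathbf 1$ and declare all sessions active. Perform steps 2 to 4 for $j=0,\dots,J-1$.
2. Each node $i$ takes a private copy $y=z$ and defines $\phi(y)=\min\{\Gamma_i(y),-(3j+1)\sigma\}$.
3. Node $i$ considers, one at a time, each active session $s$ with a transmitter in $B_\rho(i)$. Let $y'$ be $y$ with $y_s$ multiplied by $e^\delta$. If $\phi(y')\ge\phi(y)-\sigma/N$, it replaces $y$ by $y'$. Otherwise it vetoes $s$.
4. Every session vetoed by some node becomes inactive. For each session that is still active, $z_s$ is multiplied by $e^\delta$.
5. Output $x=e^{-2\delta}z$. Obtain attempt probabilities by running Section 4.2 on the demand $e^{-\delta}Az$ with accuracy $\delta$.

**Theorem 3** (Proof in the appendix). *For any network and routes obeying the bounds $\Delta$, $C$ and $h$, this procedure outputs an $\varepsilon$-fair vector $x$ and attempt probabilities that serve $Ax$. It takes*

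$$O\big(\varepsilon^{-4}\log^{9/2}(C\Delta)+h\,\varepsilon^{-1}\log(C\Delta)\big)$$

*rounds. On each fixed network, $x\to x^*$ as $\varepsilon\to0$.*

This gives a distributed answer to the end-to-end question of [1]. The procedure does not construct strongly connected components, and it solves no network-wide program.

## 6 Lower Bounds

For absolute constants $c_0,c_1>0$, write

$$r_-(\varepsilon,\Delta)=\begin{cases}\pi\sqrt{2/\varepsilon}+\log^*\Delta-c_1,&\Delta\ge\varepsilon^{-2},\\ c_0(\varepsilon^{-1/2}+\log^*\Delta)-c_1,&\text{otherwise.}\end{cases}$$

**Theorem 4** (Proof in the appendix). *The constants can be chosen so that the following hold for single-hop networks of maximum degree at most $\Delta$.*

*(a) A deterministic algorithm that serves $e^{-\varepsilon}d$ for every feasible $d$ needs at least $r_-$ rounds. So does one that always gives every link a throughput of at least $e^{-\varepsilon}t^*$.*

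*(b) There are a network and a demand $d$, feasible on every ball of radius at most $r_-$, such that $e^{-\varepsilon}d$ is infeasible.*

For $\Delta\ge\varepsilon^{-2}$, (5) gives $r=r_-+O(1)$. In this range Theorem 1 is optimal up to an additive constant, and Theorem 2 up to a factor of two and an additive constant.

The last result shows that Corollary 1 cannot extend to all networks.

**Theorem 5** (Proof in the appendix). *Let $\Delta\ge4$. Suppose that a deterministic algorithm, whose number of rounds depends only on $\Delta$, gives every link $\ell$ a throughput of at least $\lambda x^*_\ell$ in every single-hop network of maximum degree at most $\Delta$. Then $\lambda\le6\log(\Delta-1)/(\Delta-1)$.*

## 7 Conclusion

Exact max-min fairness in Aloha couples links at any distance. Giving up a factor $e^{\varepsilon}$ removes the need to coordinate beyond a distance of order $\varepsilon^{-1/2}+\log^*\Delta$. For serving a given demand at large degree, the required distance is the escape time of the recursion (3), up to an additive constant. The optimality condition for end-to-end lexicographic fairness can also be met approximately by local means, although the optimal vector itself cannot be approximated locally in general.

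We have not determined the exact leading constant for the max-min rate, and we do not expect the exponents in Theorem 3 to be optimal. It is also open whether Theorem 3 holds with short messages.

# Appendix

## A Proof of Lemma 1

The map in (2) is nondecreasing in $p$ and $d$, and each step uses only neighbors in $H$. Together with $p^{(1)}\ge p^{(0)}$, this gives the first two claims by induction.

For the last claim, set the demands outside $B_k(i)$ to zero. This does not change $P_i^{(k)}$. Let $q$ serve the new demand. If $p^{(j)}\le q$ and $d_\ell>0$, then $p_\ell^{(j+1)}\le d_\ell/g_\ell(q)\le q_\ell$. If $d_\ell=0$, then $p_\ell^{(j+1)}=0$. So every iterate is at most $q$. ∎

## B Proof of Lemma 2

Put $v_k=\log a_{k+1}$. Then $v_0=\eta-1\in[-1,-1/2]$ and

$$v_{k+1}=v_k+F(v_k),\qquad F(v)=e^v-1-v+\eta\ge\eta .$$

Let $K$ be the first index with $v_K\ge1$, so that $v_K<3$. On $[-1,3]$, the function $F$ is within constant factors of $Q(v)=\eta+v^2/2$, and both $F'^2$ and $F^2$ are $O(F)$.

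For $v\in[-1,1]$ and $\tau\in[0,1]$, let $\psi(\tau)=F(v+\tau F(v))/F(v)$. Taylor's formula gives $\psi(\tau)=1+\tau F'(v)+O(F(v))$. Convexity gives $\psi(\tau)\ge1+\tau F'(v)\ge1/e$. Hence

$$\int_v^{v+F(v)}\frac{du}{F(u)}=\int_0^1\frac{d\tau}{\psi(\tau)}=1-\tfrac12F'(v)+O(F(v)),$$

$$\tfrac12\log\psi(1)=\tfrac12F'(v)+O(F(v)).$$

Add these identities and sum over $v=v_0,\dots,v_{K-1}$. The errors total $O(v_K-v_0)=O(1)$. The logarithms telescope to $\frac12\log(F(v_K)/F(v_0))=O(1)$. Also $1/F$ is bounded outside $[-1/2,1/2]$. Therefore

$$K=\int_{-1/2}^{1/2}\frac{du}{F(u)}+O(1).$$

Since $F-Q=u^3/6+O(u^4)$ and $Q\ge u^2/2$,

$$\frac1F=\frac1Q-\frac{F-Q}{Q^2}+\frac{(F-Q)^2}{FQ^2}=\frac1Q-\frac{u^3}{6Q^2}+O(1).$$

The odd term integrates to zero. The integral of $1/Q$ over the real line is $\pi\sqrt{2/\eta}$, and its tails contribute $O(1)$. Thus $K=\pi\sqrt{2/\eta}+O(1)$.

Finally, $v_{K+2}\ge2$. We always have $v_{k+1}\le e^{v_k}$, and for $v_k\ge2$ we have $v_{k+1}-1\ge e^{v_k}-2\ge e^{v_k-1}$. So reaching $\log M>1$ takes $\log^*M+O(1)$ further steps. ∎

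## C Proof of Lemma 3

Because $d>0$, all factors in (1) are positive. Suppose that link $\ell$ of node $i$ has slack. Lower $p_\ell$ slightly, and raise the probabilities of the other links of $i$ by a smaller total amount. All links of $i$ now have slack. Since $P_i$ has decreased, every link with which $i$ interferes has slack too, and all remaining throughputs are unchanged. Repeat this along the arcs. ∎

## D Proof of Lemma 4

(a) Let $s$ have the smallest rate. The vector $y$ in (4) is at most $e^\varepsilon x_s\mathbf 1$. If $e^\varepsilon x_s<t^*$, it cannot block $s$.

(b) Let $x$ be $0$-fair and let $x'\ne x$ be feasible. If $x'\le x$, then $x'$ is lexicographically smaller. Otherwise, among the sessions with $x'_s>x_s$, choose one with the smallest $t=x_s$. Then $x'\wedge t\le x\wedge t$. Equality would give $x'\ge x\wedge t$ with $x'_s>t$, although $x\wedge t$ blocks $s$.

So the sorted form of $x'\wedge t$ is at most that of $x\wedge t$, and they differ. At the first difference, the entry of $x'\wedge t$ is below $t$. Neither this entry nor the earlier entries of either vector were truncated. Hence $x'$ is lexicographically smaller than $x$.

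(c) By compactness and (b), it suffices to show that every limit point $x$ is $0$-fair. Pass to a subsequence converging to $x$. By (a), $x>0$. Fix $s$ and put $z=x\wedge x_s$. By (4), there are feasible vectors $y^\nu\to z$ that block $s$.

Suppose that $z$ does not block $s$. Let $Z$ consist of the transmitters of $s$ and all nodes reachable from them. By Lemma 3, some $p$ serves $Az$ with slack on all links of nodes in $Z$. Let $p^\nu$ minimize $\sum_\ell p^\nu_\ell$ among the vectors serving $Ay^\nu$. We may assume $p^\nu\to p^\infty$, and then $p^\infty$ serves $Az$.

We claim that $p^\infty\le p$. The coordinatewise minimum $q$ of $p$ and $p^\infty$ serves $Az$, since each $g_\ell$ is nonincreasing. Put

$$\tilde p^\nu=p^\nu-\tfrac12(p^\infty-q).$$

This tends to $(p^\infty+q)/2>0$ and is at most $p^\nu$, so it lies in $\mathcal P$ for large $\nu$. If $q_\ell=p^\infty_\ell$, then $c_\ell(\tilde p^\nu)\ge c_\ell(p^\nu)$. If $q_\ell<p^\infty_\ell$, then strict concavity of $\log p_\ell$ and concavity of $\log g_\ell$ give $c_\ell((p^\infty+q)/2)>(Az)_\ell$. Thus $\tilde p^\nu$ serves $Ay^\nu$ for large $\nu$. Minimality forces $q=p^\infty$, which proves the claim.

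Now use $p$ at the nodes of $Z$ and $p^\nu$ elsewhere. Links of nodes outside $Z$ have no interferer in $Z$, so they keep their throughput under $p^\nu$. For a link of a node in $Z$, the claim shows that the throughput has a limit of at least $c_\ell(p)>(Az)_\ell$. For large $\nu$ we have therefore served $Ay^\nu$ with slack on every link of $s$. This contradicts the choice of $y^\nu$. ∎

## E Proof of Lemma 5

By convexity, $\bar p\in\mathcal P$. Fix $\ell$ with $d_\ell>0$. Put

$$\hat p=\sum_{k=0}^{r-1}w_kp^{(k)},\qquad \mu=\frac{\bar p_\ell}{1-\kappa},\qquad u_k=\frac{p^{(k)}_\ell}{\mu}.$$

Then $u_1,\dots,u_r>0$, and (6) gives

$$\sum_{k=1}^{r-1}w_ku_k\le1,\qquad u_r\le1/\kappa\le a_r. \tag{7}$$

By (3) and $a_0=0$,

$$\sum_{k=0}^{r-1}w_k\log a_{k+1}=\eta-1+\sum_{k=1}^{r-1}w_ka_k .$$

In the next sum, the last term is nonpositive by (7). To the other terms apply $\log\xi\le\xi-1$ and $w_k=w_{k+1}a_{k+1}$:

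$$\sum_{k=0}^{r-1}w_k\log\frac{u_{k+1}}{a_{k+1}}\le\sum_{k=0}^{r-2}w_k\Big(\frac{u_{k+1}}{a_{k+1}}-1\Big)=\sum_{k=1}^{r-1}w_k(u_k-a_k).$$

Adding the last two displays and using (7), we obtain

$$\sum_{k=0}^{r-1}w_k\log u_{k+1}\le\eta. \tag{8}$$

Log-concavity of $g_\ell$, the hypothesis of the lemma and (8) now give

$$g_\ell(\hat p)\ge\prod_{k=0}^{r-1}g_\ell(p^{(k)})^{w_k}\ge\prod_{k=0}^{r-1}\Big(\frac{d_\ell}{\mu u_{k+1}}\Big)^{w_k}\ge\frac{e^{-\eta}d_\ell}{\mu}.$$

For each interferer $m$ we have $1-\bar P_m\ge(1-\kappa)(1-\hat P_m)$. Hence

$$c_\ell(\bar p)\ge(1-\kappa)^{\Delta+1}\mu\,g_\ell(\hat p)\ge e^{-2\kappa(\Delta+1)-\eta}d_\ell=e^{-\varepsilon}d_\ell .\qquad∎$$

## F Proofs of Theorems 1 and 2 and Corollary 1

*Theorem 1.* The first claim is part of Lemma 1. If no node rejects, monotonicity places $p^{(0)},\dots,p^{(r)}$ in $\mathcal P$. They are finite, so $p_\ell^{(k+1)}g_\ell(p^{(k)})=d_\ell$ for $k<r$. Apply Lemma 5. ∎

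*Theorem 2.* The output of $i$ depends only on $B_{2r}(i)$. We have $t^*\le\theta_{i,k}\le\theta_i$, so Lemma 1 gives $p^{(k)}\in\mathcal P$.

Let $\ell$ be a link of $i$, let $k<r$, and put $\theta=\theta_{i,k+1}$. For $m\in I_\ell$ we have $B_{r-k-1}(i)\subseteq B_{r-k}(m)$, and hence $\theta_{m,k}\le\theta$. Therefore $p^{(k)}\le f^{(k)}(\theta)$ on the links of every interferer of $\ell$. Since $p_\ell^{(k+1)}=f_\ell^{(k+1)}(\theta)$ is finite, (2) yields

$$p_\ell^{(k+1)}g_\ell(p^{(k)})\ge\theta\,(A\mathbf 1)_\ell\ge t^*(A\mathbf 1)_\ell .$$

Apply Lemma 5 with $d=t^*A\mathbf 1$. ∎

*Corollary 1.* If $x^*_s>t^*$ for some $s$, then $t^*A\mathbf 1$ can be served with slack on a link. By Lemma 3 and strong connectivity, it can be served with slack on all links. This contradicts the definition of $t^*$. So $x^*=t^*\mathbf 1$, and Theorem 2 applies. ∎

## G Proof of Lemma 6

Let $q\in\mathcal P$ satisfy the demands on $W$, with node totals $Q_m$. Put $b=1+\sigma/(3\Lambda)$ and

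$$\chi_i=\min\{1,\ b^{\operatorname{dist}(i,X)-R}\}.$$

For neighbors $i$ and $m$, we have $|\chi_m-\chi_i|\le(b-1)\chi_i$. On the links of $i$, set $p_\ell=(1-\chi_i)q_\ell+\chi_ip^\circ_\ell$. Then $p\in\mathcal P$.

Let $\ell$ be a link of $i$. If $i\notin W$, then $\chi=1$ at $i$ and at all its neighbors, so $c_\ell(p)=c_\ell(p^\circ)\ge d_\ell$.

If $i\in W$, apply concavity of the logarithm to each factor in (1):

$$\log c_\ell(p)\ge(1-\chi_i)\log c_\ell(q)+\chi_i\log c_\ell(p^\circ)+\sum_{m\in I_\ell}(\chi_m-\chi_i)\log\frac{1-P^\circ_m}{1-Q_m}.$$

We have $g_\ell(q)\ge e^{-\Lambda}$ and $g_\ell(p^\circ)\ge e^{-\Lambda-1}$. So the last sum has absolute value at most

$$(b-1)\chi_i\big(-\log g_\ell(q)-\log g_\ell(p^\circ)\big)\le(b-1)\chi_i(2\Lambda+1)\le\sigma\chi_i .$$

For $i\in W\setminus X$, it follows that $\log c_\ell(p)\ge\log d_\ell+\sigma\chi_i-\sigma\chi_i=\log d_\ell$. For $i\in X$, we have $\chi_i=b^{-R}$, and so $\log c_\ell(p)\ge\log d_\ell-(1+\sigma)b^{-R}\ge\log d_\ell-\beta$. ∎

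## H Proof of Theorem 3

Let $z^j$ be the value of $z$ at the start of phase $j$, and $z^J$ its final value.

*Feasibility.* We show by induction that $e^{-3j\sigma}z^j$ is feasible. For $j=0$, take $p_\ell=(A\mathbf 1)_\ell/(C(\Delta+1))$. Then $P_i\le1/(\Delta+1)$ and $g_\ell(p)\ge1/e$, so $p$ serves $t_0A\mathbf 1$.

In phase $j$, the induction hypothesis gives $\phi(z^j)=-(3j+1)\sigma$ at every node $i$. The node accepts at most $N$ increases, and each lowers $\phi$ by at most $\sigma/N$. Its private vector therefore always satisfies

$$-(3j+2)\sigma\le\phi(y)\le-(3j+1)\sigma. \tag{9}$$

Every session that is raised and has a transmitter in $B_\rho(i)$ was accepted by $i$. On the links of that ball, $Az^{j+1}$ is thus at most $Ay$ for the final private vector $y$. By (9), $e^{-(3j+2)\sigma}Az^{j+1}$ is feasible on $B_\rho(i)$. This holds for all $i$, so Theorem 1 with accuracy $\sigma$ completes the induction.

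In particular, $e^{-\delta}z^J$ is feasible, and step 5 serves $Ax$ by Theorem 1. A session that was never vetoed would have $e^{-\delta}z^J_s\ge e^{-\delta}t_0e^{\Lambda}>1$, which is impossible. So every session is vetoed in some phase.

*Fairness.* Suppose that node $i$ vetoes $s$ in phase $j$, and let $y,y'$ be its vectors at that moment. We apply Lemma 6 with $d=e^{\phi(y)}Ay$, with $X=B_{\rho+h}(i)$, and with $p^\circ$ serving $e^{-3j\sigma}Az^j$. Its hypotheses hold for the following reasons.

- The demand $d$ is feasible on $W=B_{\rho+h+R}(i)$, because $\phi(y)\le\Gamma_i(y)$.
- By (9), $d_\ell\ge t_0/e=e^{-\Lambda}$.
- Consecutive transmitters on a route are neighbors in $H$, so the sessions raised by $i$ have all their transmitters in $X$. Outside $X$ we thus have $Ay=Az^j$, and (9) gives $c_\ell(p^\circ)\ge e^\sigma d_\ell$.
- Inside $X$, the bound $y\le e^\delta z^j$ gives $c_\ell(p^\circ)\ge e^{-1}d_\ell$.

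By the choice of $R$, the vector $e^\gamma y$ is feasible for $\gamma=\phi(y)-\sigma/N$. By (9), $-\delta\le\gamma<-(3j+1)\sigma$.

The veto means that $\phi(y')<\gamma$. Hence $\Gamma_i(y')<\gamma$, and $e^\gamma y'$ is infeasible. Starting from $e^\gamma y$, raise coordinate $s$ as far as feasibility allows. The resulting vector $\hat y$ blocks $s$, and

$$e^{-\delta}z^j\le e^\gamma y\le\hat y\le e^\gamma y'\le e^{\delta}z^j .$$

Sessions that became inactive before phase $j$ already have their final rates, which are below $z^j_s$. All other sessions have rate $z^j_s=z^J_s$ in $z^j$, and their rates never decrease. Therefore $z^j=z^J\wedge z^J_s=e^{2\delta}(x\wedge x_s)$. Since $3\delta=\varepsilon$, the vector $\hat y$ satisfies (4). Convergence follows from Lemma 4.

*Rounds.* A phase needs $O(\rho+h+R)$ rounds to collect data and deliver vetoes, and step 5 needs $O(\rho)$. We have $J=O(\Lambda/\varepsilon)$ and $1/\sigma=O(\Lambda/\varepsilon^2)$. By (5), $\rho=O(\Lambda^{1/2}/\varepsilon)$. Then $\log(2N/\sigma)=O(\Lambda^{3/2}/\varepsilon)$, and

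$$R=O\big((\Lambda/\sigma)\log(2N/\sigma)\big)=O(\Lambda^{7/2}/\varepsilon^3).$$

Multiply by $J$ and use $\Lambda=O(\log(C\Delta))$. ∎

## I Proof of Theorem 4

Any digraph defines a single-hop network. Give each vertex a transmitter and a receiver that hear each other. For each arc $u\to v$, let the receiver of $v$ hear the transmitter of $u$. Then $c_v=p_v\prod_{u\to v}(1-p_u)$. An undirected edge stands for two arcs.

*Large degree.* Let $\Delta\ge\varepsilon^{-2}$, $D=\Delta-1$ and $M=D^{1/8}$. We may assume $M\ge3$, since otherwise $r_-<0$ for a suitable $c_1$. Use (3) with $\eta=\varepsilon+4\varepsilon^{3/2}\le1/2$, and put $R=T(\eta,M)-2$. Then $a_{R+1}<M$, and Lemma 2 gives

$$R=\pi\sqrt{2/\varepsilon}+\log^*\Delta+O(1).$$

Take the ball of radius $R$ about a vertex $o$ of the $D$-regular tree. Its hearing graph has degree at most $\Delta$. Give a vertex at depth $R+1-k$ the probability $a_k/D$. It has at most $D$ children, each with probability $a_{k-1}/D$, and at most one parent, with probability below $M/D$. Since $\log(1-\xi)\ge-\xi-\xi^2$ for $0\le\xi\le1/2$, its throughput is at least

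$$\frac{a_k}{D}\exp\Big(-a_{k-1}-\frac{M^2+2M}{D}\Big)\ge\frac{\exp(\eta-1-2D^{-3/4})}{D}\ge\frac{e^{\varepsilon}}{eD}=:t .$$

The last inequality uses $D\ge\varepsilon^{-2}/2$. So the uniform demand $t$ is feasible, and $t^*\ge t$.

Run an algorithm with at most $R-2$ rounds on this network, with a fixed set of identifiers assigned by a uniformly random permutation. Neither $o$ nor any neighbor of $o$ receives data from a leaf. Their views, and hence their outputs, have the same distribution. Therefore

$$\mathbb E\log c_o=\mathbb E\log\big(p_o(1-p_o)^D\big)<\log\frac1{eD},$$

because $\xi(1-\xi)^D<1/(eD)$ on $[0,1]$. For some assignment of identifiers, $c_o<e^{-\varepsilon}t$. This proves both statements in (a) for $\Delta\ge\varepsilon^{-2}$.

For (b), take a finite $D$-regular graph of girth greater than $2R+1$. Regular graphs of every degree $D\ge2$ and arbitrarily large girth exist [16]. Each ball of radius $R$ induces the tree above, so the uniform demand $t$ is feasible on it. But $\prod_vc_v=\prod_vp_v(1-p_v)^D$, so for every $p$ some link has throughput below $1/(eD)=e^{-\varepsilon}t$.

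*Arbitrary degree.* Take the directed path on $-R,\dots,R$, for a new integer $R\ge1$. Its hearing graph is a path. With $b=1/(4R(R+1))$ and $p_j=1/2+bj$,

$$c_j\ge\big(\tfrac12+bj\big)\big(\tfrac12-bj+b\big)=\tfrac14+\tfrac b2-b^2j(j-1)\ge\tfrac14(1+b).$$

For small $\varepsilon$, we can choose $R$ of order $\varepsilon^{-1/2}$ with $1+b>e^\varepsilon$. Within $R-2$ rounds, vertices $0$ and $-1$ have identically distributed views, so $\mathbb E\log c_0\le\log(1/4)$. This gives a bound of order $\varepsilon^{-1/2}$ in (a). A long directed cycle gives the same bound in (b), by the product argument.

For $\Delta\ge100$, the large-degree examples with $\varepsilon=1/10$ also apply to every smaller $\varepsilon$. They give the bound $\log^*\Delta-O(1)$. The larger of the two bounds is at least their average, which completes the proof. ∎

## J Proof of Theorem 5

Let the algorithm use $T$ rounds, and put $k=\Delta-1\ge3$. Use the construction of Appendix I on $k$ disjoint directed paths of $T+2$ vertices, together with a vertex $o$ that receives an arc from the first vertex $u_j$ of each path. In network number $i$, give the last transmitter of every path except the $i$th a further $k-1$ links, each to a new receiver. All degrees are at most $\Delta$.

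Lemma 1 of [1] states, for single-hop networks, that $x^*_\ell\le x^*_{\ell'}$ whenever the transmitter of $\ell$ is the transmitter or an interferer of $\ell'$. In network $i$, the $k$ links at the end of a path $j\ne i$ therefore have equal rates, which are at most $1/k$. It follows that $x^*_{u_j}\le1/k$. Since $u_j$ has no interferers, we can serve $x^*$ with $p_{u_j}\le1/k$ for all $j\ne i$.

Now change the probabilities to $1/2$ on path $i$ and to $1$ at $o$. The other paths are unaffected. Each link on path $i$ gets at least $1/4$, and $o$ gets at least $\frac12(1-1/k)^{k-1}>1/6$. By lexicographic optimality, $x^*_{u_i}$ and $x^*_o$ are both at least $1/6$ in network $i$.

Use the same identifiers on the common part of the $k$ networks. The vertices $o,u_1,\dots,u_k$ receive no data from the ends of the paths, so their outputs are the same in all of these networks. Network $i$ forces $p_{u_i}\ge\lambda/6$, and this holds for every $i$. The guarantee at $o$ then requires

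$$\lambda/6\le(1-\lambda/6)^k\le e^{-k\lambda/6}.$$

If $\lambda/6>(\log k)/k$, the right side is below $1/k$ and the left side is above $1/k$. Hence $\lambda\le6(\log k)/k$. ∎
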